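# ONE CYCLE AT A TIME: THE EXACT LOCK-IN THRESHOLD FOR UNEQUAL TEAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A team whose players improve only where they play, and which must always field a nearly best lineup, can lose the ability to retrain them. The tolerated decline at which this lock-in begins was known exactly for identical players under the greedy policy. We determine it for every player–position pair, with arbitrary initial skills, arbitrary learning curves that tend to mastery, any bench, and any schedule that respects the performance floor. The threshold is a max–min formula over partitions of the team, and all thresholds can be computed in $O(n^3)$ time. One schedule trains all pairs whose thresholds lie below the tolerance. For equal initial skills and pair-specific learning rates, we also settle the open question of recovery at the threshold itself: it is guaranteed unless there are exactly three players and they start below one quarter of mastery. If some pairs cannot learn, the threshold is NP-hard to approximate within $n^{1-\rho}$ for every fixed $\rho\in(0,1)$.

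## 1 Introduction

Few teams are made of interchangeable people. A cook may know the neighbouring station and nothing about the others, and one engineer may learn in a week what takes another a year. When every lineup must stay close to the best available one, these differences decide who can still be retrained.

Anonymous (2026) introduced a model of this problem and solved its symmetric case. If all skills start at $\bar s$, all pairs learn at one rate, and the strongest lineup is always fielded, lock-in occurs exactly when the tolerated decline $\varepsilon$ satisfies $\varepsilon n<2(1-\bar s)$. That threshold is the price of one swap. In an unequal team, the price of moving a player directly can give the wrong answer.

For example, suppose Cai, Dee and Eli have mastered positions 1, 2 and 3. Cai has skill 0.8 at both other positions, as do Dee at position 1 and Eli at position 2. The two remaining skills are 0.1. Eli wants position 2, and the team tolerates a 15% decline, a loss of 0.45. Swapping Eli with Dee loses 1.1, and moving all three players loses 0.6, so no acceptable lineup gives Eli the position. However, swapping Cai with Dee loses only 0.4. As Dee masters position 1, the loss of the three-player move falls to 0.4, and Eli can train.

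This paper makes three contributions:

- We give the exact lock-in threshold of every pair, without symmetry, a common learning curve, or greedy play (Theorem 1). It yields the optimal robustness constant, the threshold with a bench, and the threshold of a large random team.
- We determine exactly when the recovery half of the symmetric theorem, including its equality case, extends to pair-specific rates and to arbitrary curves (Theorem 2).
- We show that the threshold is inapproximable if our assumption on mastery is dropped, or if the schedule is to be chosen rather than given (Theorem 3).

**Relation to prior work.** The closest result is Theorem 1 of Anonymous (2026), described above. That paper also locates the threshold within $6\kappa/n$ when initial skills are perturbed by a small $\kappa$. For benches and for pair-specific rates it proves lock-in and leaves the converse open. We use its model and its observation that an acceptable lineup can be repeated. Its Appendix B.2 also has an example in which a swap prepares a three-cycle; our theorem determines how far such preparation can go. Appendix A credits related ideas from other fields.

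## 2 Model: Skills That Grow Along Any Curve

There are $n\ge2$ players and $n$ positions. In each round $t=0,1,\dots$ the team fields a *lineup*, a perfect matching between them. Each pair $e=(i,j)$ has its own nondecreasing learning curve $f_e:\{0,1,\dots\}\to[0,1]$. After $k$ practices its skill $s_e(t)$ is $f_e(k)$. Skills are durable, except in Proposition 2.

The *ceiling* of $e$ is $c_e=\lim_k f_e(k)$, and its *gap* is $g_e(t)=c_e-s_e(t)$. A pair *learns at rate* $\eta_e$ if each practice multiplies $1-s_e$ by $1-\eta_e$. Write $P(M,t)$ and $g(M,t)$ for the total skill and total gap of a lineup $M$. Put $P^*(t)=\max_M P(M,t)$ and $g^*(t)=\min_M g(M,t)$.

We assume *common mastery*: $\sum_{e\in M}c_e$ has the same value $m>0$ for every lineup. If all curves tend to 1, this holds with $m=n$. A team with $n'<n$ real positions and a bench has $m=n'$, with bench seats treated as positions of constant skill 0. Ceilings of the form $c_{ij}=a_i+b_j$ are also covered.

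**Definition 1 (Performance floor).** *Given $\varepsilon\in(0,1)$, a lineup $M$ is* floor-feasible *in round $t$ if $P(M,t)\ge(1-\varepsilon)P^*(t)$. A floor-feasible schedule fields only such lineups.*

With the *budget* $B=\varepsilon m$, this condition reads

$$g(M,t)\le B+(1-\varepsilon)g^*(t).\tag{1}$$

**Definition 2 (Permanent loss).** *A pair is* playable *in round $t$ if a floor-feasible lineup contains it. It is* permanently lost *in round $t$ if no floor-feasible continuation from that round ever fields it.*

**Lemma 1 (Repetition; Anonymous, 2026).** *A floor-feasible lineup remains floor-feasible after it is played. An optimal lineup remains optimal.*

Hence a pair that can be fielded once can be trained arbitrarily close to its ceiling. Call a pair *qualified* when its skill reaches a fixed bar $\theta<1$. For pairs with $s_e(t)<\theta<c_e$, Definition 2 therefore agrees with the original definition of permanent loss, that the pair can never qualify.

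*Greedy* opens with any optimal lineup and keeps its lineup in later ties. By Lemma 1, it repeats its *opening* forever.

## 3 When an Unequal Team Locks Players In

Fix any infinite floor-feasible schedule. Some lineup occurs infinitely often. Number the positions so that this lineup is the identity, and put

$$w_{ij}=\lim_{t\to\infty}g_{ij}(t).$$

Then $w_{ii}=0$ and $g^*(t)\to0$. Under greedy, $w_{ij}$ is simply the initial gap $g_{ij}(0)$ for $i\ne j$.

View $(i,j)$ as an arc $i\to j$ of weight $w_{ij}$. Let $\Pi$ be a partition of $[n]$ into at least two blocks. Its *quotient* is the digraph on the blocks in which the arc $K\to K'$, for $K\ne K'$, has weight $\min_{i\in K,j\in K'}w_{ij}$. Let $\gamma(\Pi)$ be the least total weight of a directed cycle in the quotient. For $i\ne j$, define

$$u_{ij}=\max_{\Pi\text{ separates }i\text{ and }j}\gamma(\Pi),\qquad \tau_{ij}=\max\{w_{ij},u_{ij}\}.\tag{2}$$

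**Theorem 1 (Exact lock-in threshold).** *For any initial skills and learning curves with common mastery, and along any floor-feasible schedule, the critical tolerance of the pair $(i,j)$ is $\tau_{ij}/m$:*

*(a) If $\varepsilon m<\tau_{ij}$, the pair is permanently lost from some round on. It is lost in every round $t$ with $(1-\varepsilon)g^*(t)<\tau_{ij}-\varepsilon m$.*

*(b) If $\varepsilon m>\tau_{ij}$, the pair is never permanently lost. From any round, a single finite floor-feasible continuation brings all such pairs within any prescribed distance of their ceilings. They are then playable forever, whatever is played afterwards.*

There are thus only two obstacles to training. Either the pair itself is too expensive, or the team splits into groups between which every exchange is too expensive. The proof is in Appendix B.2.

Part (b) is stronger than the earlier theorem even for a symmetric team, since that theorem trains one selected pair per continuation. Whenever $\varepsilon n>2(1-\bar s)$, all $n^2$ pairs can be qualified together, however late training begins.

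The theorem also gives deadlines. Suppose the policy is greedy and all rates are at least $\eta>0$. Let $\Delta=|\varepsilon m-\tau_{ij}|>0$ and $L=\lceil\eta^{-1}\ln(n/\Delta)\rceil$. Below the threshold, the pair is lost by round $L$. Above it, the pair can be made playable within $nL$ rounds from any time.

**Proposition 1 (Computing the thresholds).** *Given $w$, all values $\tau_{ij}$ can be computed with $O(n^3)$ additions and comparisons.*

In the opening example, $\tau_{32}=0.4$, so Eli's threshold is 13.3%, against 20% for the cheapest direct move. The ratio can be as large as $n/2$ (Appendix B.3).

**Corollary 1 (Perturbed starts, benches and random teams).** *Let the policy be greedy, and let all curves at real positions tend to 1.*

*(a) If there is no bench and all initial skills are within $\kappa$ of $\bar s$, then $|\tau_{ij}-2(1-\bar s)|\le2\kappa$. The coefficient of $\kappa$ is optimal.*

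*(b) If there are $n'<n$ real positions and all skills there start at $\bar s$, every real pair outside the opening has critical tolerance $(1-\bar s)/n'$.*

*(c) If there is no bench and the initial skills are independent and uniform on $[\bar s-\kappa,\bar s+\kappa]\subseteq[0,1]$, with $\kappa>0$, then with probability tending to 1 as $n\to\infty$, all $i\ne j$ satisfy*

$$0\le\tau_{ij}-\max\{g_{ij}(0),\,2(1-\bar s-\kappa)\}\le12\kappa\sqrt{(\ln n)/n}.$$

Part (a) needs no restriction on $\kappa$. For five players with $\bar s=.40$ and $\kappa=.015$, it narrows the earlier band of tolerances from $[.222,.258]$ to $[.234,.246]$. Part (b) supplies the missing converse for benches, for starters as well as substitutes. By part (c), a large random team with $\bar s=.40$ and $\kappa=.03$ has its threshold at $\varepsilon n=1.14$, below the symmetric value $1.20$.

Forgetting erases the dependence on the start.

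**Proposition 2 (Threshold under forgetting).** *Let all pairs learn at rates in $(0,1)$, and let each unplayed skill be multiplied by $1-\delta$ per round, with $\delta\in(0,1)$. Under greedy from any start, every pair outside the opening is eventually permanently lost if $\varepsilon n<2$. None is ever lost if $\varepsilon n>2$.*

## 4 Can the Team Recover at the Threshold Itself?

Under greedy, the thresholds of Theorem 1 do not depend on the speed of learning. At equality, speed matters. The symmetric theorem of Anonymous (2026) guarantees recovery for $\varepsilon n\ge2(1-\bar s)$, and whether this survives pair-specific rates was left open. Theorem 1 settles strict inequality, and the next result settles equality.

Say that the team *recovers* if, from every round, one floor-feasible continuation qualifies all $n^2$ pairs.

**Theorem 2 (Recovery at the threshold).** *Suppose all skills start at $\bar s<\theta$, all ceilings are 1, the policy is greedy, and $\varepsilon n=2(1-\bar s)$.*

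*(a) If $\bar s\ge\frac{n-2}{2(n-1)}$, the team recovers for all learning curves.*

*(b) If $n\ge4$, the team recovers for all pair-specific rates in $(0,1)$.*

*(c) If $\bar s<\frac{n-2}{2(n-1)}$, there are power-law curves under which one player eventually loses every position but the opening one permanently. For $n=3$, this also happens with player-specific rates $\frac12,\frac12,\frac34$.*

*In particular, recovery holds for all pair-specific rates in $(0,1)$ if and only if $n\ne3$ or $\bar s\ge\frac14$.*

At equality, a swap is affordable only if the two players it moves carry enough of the team's remaining gap. A cross-trained group of three or more can concentrate its gap on one member by practising unevenly. A group of two may be unable to do so, and this matters only when the two form a majority (Appendix B.5).

## 5 Option Preservation Is Hard to Plan

Theorem 1 takes the schedule as given and assumes common mastery. Unless $\mathrm P=\mathrm{NP}$, an efficient formula cannot dispense with either.

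**Theorem 3 (Hardness of approximation).** *Fix a rational $\eta\in(0,1)$ and $\rho\in(0,1)$. Given rational initial skills and one pair, it is NP-hard to approximate either of the following within a factor $n^{1-\rho}$:*

*(a) the infimum of the tolerances at which the pair is not permanently lost in round 0, when all pairs learn at rate $\eta$;*

*(b) the infimum of the tolerances at which the pair is never permanently lost under greedy from a given opening, when all rates lie in $\{0,\eta\}$.*

The earlier hardness result (Anonymous, 2026, Theorem 3) concerns qualifying many pairs by a deadline, with pair-specific rates. Part (a) needs one pair, one rate and no deadline. The construction is in Appendix C.

## 6 Conclusion

With durable skills, lock-in is decided by the gaps that a schedule leaves unpractised. Each affordable cycle joins groups of players and makes later cycles cheaper, until no exchange between the remaining groups is affordable. A planner who checks only whether a player can be moved today may therefore give up on a position that is still reachable.

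## Scope Statement

All results are mathematical statements about the model, and no experiments were run. The equality case $\varepsilon m=\tau_{ij}$ is treated only for equal initial skills without a bench. Forgetting is treated only under greedy.

## A Related Work in Detail

**Values that rise with use.** Count-dependent values appear in repeated matching (Caragiannis & Narang, 2023) and in rising bandits (Heidari et al., 2016; Song et al., 2026). These works study welfare, fairness or regret, without a floor tied to the current optimum. Enlarging a set of safe actions in stages is a central idea of safe exploration (Sui et al., 2015). There the set grows through information, whereas here the rewards themselves change.

**Clustering of digraphs.** Contracting cycles is a classical technique (Edmonds, 1967). Our $u$ satisfies $u_{ik}\le\max\{u_{ij},u_{jk}\}$, so it defines a hierarchical clustering. Its closest relative is clustering by strong components (Tarjan, 1983), also called nonreciprocal clustering (Carlsson et al., 2016). That method charges a cycle for its heaviest arc, while the floor charges for the sum of its untrained arcs. Mergers that enable further mergers also drive jigsaw percolation (Brummitt et al., 2015; Bollobás et al., 2015).

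## B Complete Proofs

A pair is *inside* a partition if its two indices share a block, and *crossing* otherwise. For a simple directed cycle $C$, let $M_C$ be the lineup consisting of the arcs of $C$ and the pairs $(i,i)$ for $i$ outside $C$. By (1), a lineup of gap at most $B$ is floor-feasible in the current round and in all later rounds.

### B.1 Proofs of Lemma 1 and Proposition 2

*Lemma 1.* Playing $M$ raises its value by some $D\ge0$ and raises every other lineup's value by at most $D$. Both inequalities $P(M)\ge(1-\varepsilon)P^*$ and $P(M)\ge P^*$ are therefore preserved. □

*Proposition 2.* The preceding argument also holds with forgetting. Greedy thus repeats its opening, whose skills tend to 1 while all others tend to 0. The floor tends to $n-\varepsilon n$. The value of every other lineup tends to at most $n-2$, with equality for swaps.

If $\varepsilon n<2$, only the opening is feasible in all sufficiently late rounds, so every continuation from such a round is forced. If $\varepsilon n>2$, every swap is feasible in all sufficiently late rounds and can then be repeated. □

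### B.2 Proof of Theorem 1

*Part (a).* Let $t$ satisfy the stated inequality; all large $t$ do, since $g^*(t)\to0$. Put
$$B'=B+(1-\varepsilon)g^*(t)<\tau_{ij}.$$
Along any continuation, $g^*$ is nonincreasing. By (1), every lineup of a floor-feasible continuation has gap at most $B'$ when played.

Suppose first that $w_{ij}>B'$. Until the continuation fields $(i,j)$, that pair has gap $g_{ij}(t)\ge w_{ij}>B'$. So it is never fielded.

Otherwise, some partition $\Pi$ separates $i$ and $j$ and has $\gamma(\Pi)>B'$. Consider the first lineup of the continuation that contains a crossing pair. At that moment every crossing pair $e$ still has gap $g_e(t)\ge w_e$. The lineup is a permutation, and one of its cycles meets two blocks. The crossing arcs of this cycle give a closed walk in the quotient, which contains a directed cycle. The lineup therefore has gap at least $\gamma(\Pi)>B'$, a contradiction. Hence no crossing pair, and in particular not $(i,j)$, is ever fielded.

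*Part (b).* Let $E=\{(i,j):i\ne j,\ \tau_{ij}<B\}$, which we may assume nonempty, and let $h=\max_{e\in E}\tau_e$. Take $\mu>0$, as small as desired, with $h+n\mu\le B$.

From the given round, follow the original schedule until $g_e\le w_e+\mu$ for all pairs. In particular, every diagonal gap is then at most $\mu$. Call an arc *trained* if its current gap is at most $\mu$. From now on, every simple cycle $C$ satisfies

$$g(M_C)\le n\mu+\sum_{e\in C\text{ untrained}}w_e.\tag{3}$$

If the sum in (3) is at most $h$, we can *train* $C$ by repeating $M_C$ until all its arcs are trained. This is floor-feasible and takes finitely many rounds.

Let $\Pi$ be the partition into strong components of the digraph of trained arcs. Suppose it separates the ends of some pair in $E$. By (2), its quotient has a simple cycle of weight at most $h$. Choose an original arc attaining the weight of each arc of this cycle. Within each visited block, join the entry vertex to the exit vertex by a simple trained path, possibly empty. This gives a simple cycle whose untrained arcs weigh at most $h$. Training it reduces the number of strong components.

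After at most $n-1$ such steps, the ends of every $(i,j)\in E$ lie in one strong component. The arc $i\to j$ and a simple trained path from $j$ to $i$ then form a cycle with untrained weight at most $w_{ij}\le h$. Train these cycles in turn. Every pair of $E$ now has gap at most $\mu$ and belongs to a lineup of gap at most $B$, so it is playable forever. □

*Deadlines.* With rates at least $\eta$, any pair has gap at most $\Delta/n$ after $L$ practices. Under greedy, $g^*(L)\le\Delta$, so part (a) applies in round $L$. Above the threshold, run the proof of part (b) with $E=\{(i,j)\}$ and $\mu=\Delta/n$. The initial wait and each of the at most $n-1$ mergers take at most $L$ rounds.

### B.3 Proof of Proposition 1

Start from the partition $\Pi_0$ into singletons. Given $\Pi_l$, let $d$ be the shortest-path distance in its quotient. Choose distinct blocks $K,K'$ minimizing $d(K,K')+d(K',K)$, and merge them to obtain $\Pi_{l+1}$. This minimum equals $\gamma(\Pi_l)$, because every cycle is a round trip and every round trip contains a cycle.

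Suppose $i$ and $j$ first share a block in $\Pi_{k+1}$, and put $h=\max_{l\le k}\gamma(\Pi_l)$. We claim that $u_{ij}=h$. Each of $\Pi_0,\dots,\Pi_k$ separates $i$ and $j$, so $u_{ij}\ge h$.

Conversely, let $\gamma(\Pi)>h$, and suppose that $\Pi_l$ refines $\Pi$ for some $l\le k$. The round trip chosen at step $l$ has weight at most $h$. It must stay within one block of $\Pi$, since otherwise its image in the quotient of $\Pi$ would contain a cycle of weight at most $h$. So $\Pi_{l+1}$ also refines $\Pi$. By induction, $\Pi$ does not separate $i$ and $j$, which proves the claim.

The initial distances take $O(n^3)$ operations. When $K$ and $K'$ merge into $J$, the distances to and from $J$ are the minima of the corresponding distances for $K$ and $K'$. Every other distance becomes $\min\{d(X,Y),\,d(X,J)+d(J,Y)\}$. Each of the $n-1$ steps thus takes $O(n^2)$ operations. □

*Direct moves can cost $n/2$ times more.* Let the identity be mastered, let $w_{1j}=w_{j,j-1}=1/n$ for $j\ge2$, and give all other arcs weight 1. Given a partition, let $j$ be the least index outside the block of 1. The arcs $1\to j$ and $j\to j-1$ form a two-cycle in the quotient. Thus $\gamma(\Pi)=2/n$ for every $\Pi$, and $\tau_{n,n-1}=2/n$. Yet a lineup containing $(n,n-1)$ either uses an arc of weight 1 or is the cycle $n\to n-1\to\dots\to1\to n$. In both cases its gap is at least 1.

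### B.4 Proof of Corollary 1

*(a)* All arc weights are within $\kappa$ of $1-\bar s$. Every quotient has a two-cycle, and every cycle has at least two arcs. So every $\gamma(\Pi)$, and hence every $\tau_{ij}$, is within $2\kappa$ of $2(1-\bar s)$. The constant starts $\bar s\pm\kappa$ attain the bounds.

*(b)* Arcs into bench seats have weight 0, and all other arcs have weight $1-\bar s$. In any partition, a block containing a bench seat forms a two-cycle of weight at most $1-\bar s$ with any other block. So $u_{ij}\le1-\bar s$, and $\tau_{ij}=1-\bar s$ when $j$ is a real position.

*(c)* We use two published facts. For an $n\times n$ matrix of independent uniform $[0,1]$ costs, the largest entry of the minimum-cost assignment has expectation $O((\ln n)/n)$ (Frieze & Sorkin, 2007). The random graph $G(n,4(\ln n)/n)$ is connected with probability tending to 1 (Erdős & Rényi, 1959).

Put $\alpha=1-\bar s-\kappa$ and $\lambda=\sqrt{(\ln n)/n}$. Write $g_e(0)=\alpha+2\kappa U_e$, with the $U_e$ independent and uniform on $[0,1]$. Always $u_{ij}\ge2\alpha$, so it suffices to bound $u_{ij}$ from above.

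The opening depends on $U$, and we remove this dependence by a coupling. Take independent uniform matrices $V$ and $U'$. Set $U_e=V_e$ if $V_e\le\lambda$, and $U_e=\lambda+(1-\lambda)U'_e$ otherwise. Then $U$ has the right law and $U_e\le\lambda+U'_e$.

Let $M'$ minimize the $V$-cost among lineups using only entries $V_e\le\lambda$, or be the identity if none exists. By the first fact and Markov's inequality, the opening equals $M'$ with probability tending to 1. Since $M'$ depends only on $V$, numbering the positions by $M'$ leaves the entries of $U'$ independent and uniform.

Join $i$ and $j$ when both $U'_{ij}$ and $U'_{ji}$ are at most $2\lambda$. By the second fact, this graph is connected with probability tending to 1. Every partition is then crossed by an edge, which gives a two-cycle of weight at most $2\alpha+12\kappa\lambda$ in its quotient. □

### B.5 Proof of Theorem 2

Put $g_0=1-\bar s>0$, so that $B=2g_0$ and $\varepsilon\le2/n$. The condition in (a) is equivalent to $\varepsilon\le1/(n-1)$.

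Call a state *settled on $\Pi$* if every crossing pair has gap $g_0$ and the gaps of all inside pairs sum to less than $g_0$. In such a state, every lineup of inside pairs is feasible, and playing it keeps the state settled. Every optimal lineup uses only inside pairs. After enough greedy rounds, the state is settled on the singletons.

*The merging step.* In a settled state, let $M$ be optimal and let $x_k$ be the gap of player $k$ in $M$. Suppose that $i$ and $j$ lie in different blocks and

$$x_i+x_j\ge\varepsilon\sum_k x_k.\tag{4}$$

Exchanging their positions in $M$ gives a lineup of gap $2g_0+\sum_kx_k-x_i-x_j$, which is feasible by (1). Let $F$ consist of the inside pairs and the two new pairs. By Lemma 1, we can repeat this lineup until the gaps in $F$ sum to less than $g_0$.

The arcs of $F$ strongly connect the union of the two blocks. Each remaining pair in that union therefore lies on a simple cycle $C$ whose other arcs are in $F$, and $g(M_C)<2g_0=B$. Repeating these lineups long enough yields a state settled on the merged partition.

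If (4) can always be arranged, we reach a state settled on one block. All lineups are then feasible, and all pairs can be qualified.

*Part (a).* Let $i$ maximize $x_i$, and take $j$ in another block. Then
$$\sum_kx_k\le(n-1)x_i+x_j\le(n-1)(x_i+x_j),$$
which gives (4).

*Part (b).* It suffices to find $i,j$ in different blocks with $\sum_kx_k\le\frac n2(x_i+x_j)$.

Suppose first that all blocks have size at most $n/2$. Let $i$ maximize $x_i$, let $K$ be its block, and let $j$ maximize $x_j$ outside $K$. Since $x_i\ge x_j$,
$$\sum_kx_k\le|K|x_i+(n-|K|)x_j\le\tfrac n2(x_i+x_j).$$

Otherwise some block $K$ has $|K|>n/2$, and so $|K|\ge3$. We first practise unevenly within $K$. Introduce a variable $z_\pi$ for each permutation $\pi$ of $K$, and for $e\in K\times K$ put
$$\ell_e(z)=-\ln(1-\eta_e)\sum_{\pi\ni e}z_\pi.$$
Because $|K|\ge3$, for any distinct $e,e'$ some permutation contains $e$ but not $e'$. So these linear forms are pairwise distinct. Finitely many hyperplanes cannot cover all positive integer vectors, so some such vector $z$ gives the forms pairwise distinct values.

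Play each $\pi$, extended by the identity, $Tz_\pi$ times. This multiplies the positive gap of $e$ by $\exp(-T\ell_e(z))$. For large $T$, any two gaps in $K\times K$ differ by a factor of at least 2, and the state is still settled.

Now take an optimal $M$. Let $i$ maximize $x_i$ within $K$, and let $j$ maximize $x_j$ outside $K$. Summing a geometric series gives $\sum_{k\in K}x_k\le2x_i\le\frac n2x_i$. Also $\sum_{k\notin K}x_k\le\frac n2x_j$, as required.

*Part (c).* Here $(1-\varepsilon)(n-1)<n-2$. Put $Q=(n-1)!$, and choose $a\in(0,1)$ with $(1-\varepsilon)(n-1)Q^a<n-2$. After $k$ practices, let each pair of player $n$ have gap $g_0/(1+k)$, and let every other pair have gap $g_0(1+k)^{-a}$.

Consider any history of $t$ rounds in which player $n$ has always held position $n$. Put $y=g_0(1+t)^{-a}$. Some lineup has been played at least $t/Q$ times, so
$$g^*(t)\le y\left[(n-1)Q^a+(1+t)^{a-1}\right].$$
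A lineup that moves player $n$ has two unplayed pairs and $n-2$ further pairs of gap at least $y$. By (1), it can be feasible only if
$$n-2\le(1-\varepsilon)\left[(n-1)Q^a+(1+t)^{a-1}\right].$$
This fails for all $t\ge t_0$, where $t_0$ does not depend on the history. By induction, after $t_0$ greedy rounds no floor-feasible continuation moves player $n$.

For $n=3$ we have $\varepsilon>1/2$. Use the rates $\frac12,\frac12,\frac34$, and again consider $t$ rounds in which player 3 has not moved. Let $y$ be the least gap in $\{1,2\}\times\{1,2\}$, so $y\ge g_02^{-t}$. The two pairs of each matching of this square have always been played together, so they have equal gaps. Hence
$$g^*(t)\le2y+g_04^{-t}\le y(2+2^{-t}).$$
A lineup moving player 3 has gap at least $2g_0+y$. It is feasible only if $1\le(1-\varepsilon)(2+2^{-t})$, which fails for all large $t$. The same induction finishes the proof. □

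## C The Full Hardness Construction

We prove both parts of Theorem 3 by one reduction from satisfiability.

**The instance.** Take a CNF formula with $v$ variables and $q$ clauses. Put
$$R=(20(v+q))^{\lceil1/\rho\rceil},\qquad N=R(v+q),\qquad b=\frac{\eta}{2R}.$$
Each variable has two *literal* players $x_i,\bar x_i$ and a *placeholder* $d_i$. There are also players $p_0,\dots,p_N$. The positions are $X_1,\dots,X_v$, then $C_0,\dots,C_N$, and $2v$ *rest* positions. Thus $n=3v+N+1$.

List the sets $\{d_1\},\dots,\{d_v\}$, followed by the clauses viewed as sets of literal players. Replace each set by a *run* of $R$ consecutive copies, obtaining $H_1,\dots,H_N$. The initial skills are:

- $1/2$ for $x_i$, $\bar x_i$ and $d_i$ at $X_i$;
- $1$ for every literal, every placeholder and $p_0$ at every rest position;
- $1$ for $p_j$ at $C_j$ ($0\le j\le N$), and for each member of $H_j$ at $C_j$ ($1\le j\le N$);
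- $1-b$ for each *link* $e_j=(p_j,C_{j-1})$, $1\le j\le N$;
- $0$ for all other pairs, which we call *forbidden*.

The target is $e_N$. For part (a), every rate is $\eta$.

For part (b), the pairs $(d_i,X_i)$ have rate 0 instead. The opening puts $d_i$ at $X_i$, $p_j$ at $C_j$, and the literals at rest. It is optimal and changes no skill. So in part (b) too, the question is whether $e_N$ can be fielded from the initial state.

**Losses add over positions.** While no forbidden pair has been played, one lineup gives every position a best player: put the best of the three candidates at each $X_i$, rest the other two, and put $p_j$ at $C_j$. Therefore $n/2\le P^*\le n$. The loss $P^*-P(M)$ is the sum, over positions, of the holder's shortfall from the best skill at that position.

**A satisfying assignment gives a schedule.** Let $\varepsilon=4b/n$, so that a loss of $2b$ is allowed. Always put the false literal at $X_i$, which costs nothing. For $j=1,\dots,N$ in turn, field the following lineup:

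- the links $e_1,\dots,e_j$;
- a placeholder or true literal from $H_j$ at $C_j$;
- $p_k$ at $C_k$ for $k>j$;
- the remaining $2v$ players, including $p_0$, at rest.

Repeat it until $e_j$ has gap at most $b/N$. Its loss is at most $b+(j-1)b/N\le2b$, so the schedule is feasible and fields $e_N$.

**A schedule gives a satisfying assignment.** Suppose $\varepsilon<Rb/n$ and a floor-feasible schedule fields $e_N$. Every loss is less than $Rb=\eta/2$. A first use of a forbidden pair would lose at least $1/2$, so none occurs.

The first player whose skill at $X_i$ rises leads the other two by at least $\eta/2$. That player must hold $X_i$ in every later round. In particular, once a literal plays $X_i$, it stays there forever.

A lineup using $e_j$ with $j\ge2$ displaces $p_{j-1}$ and must also use $e_{j-1}$. The links of any lineup therefore form a prefix $e_1,\dots,e_j$, possibly empty. Call $j$ its *depth*. If $j\ge1$, position $C_j$ is held by a member of $H_j$.

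Each previously unplayed link loses $b$, so the record depth rises by less than $R$ per round. On its way from 0 to $N$, it lands in every run, in order. When it lands in the run of $\{d_i\}$, the placeholder is away from $X_i$, so a literal holds $X_i$ from then on. Declare that literal false and its complement true. When the record later lands in the run of a clause, a literal of that clause is away from its position $X_i$, so it is true. The formula is satisfied.

**The gap.** The infimum in either part is thus at most $4b/n$ for a satisfiable formula and at least $Rb/n$ otherwise. Since $n\le5R(v+q)$,
$$4n^{1-\rho}<20(v+q)R^{1-\rho}\le R.$$
The ratio $R/4$ therefore exceeds $n^{1-\rho}$. The construction has polynomial size for fixed $\rho$, which proves Theorem 3. □
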